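# The Worst-Case Size of Linear, Second-Order Cone, and Semidefinite Formulations of the Robust Certainty Equivalent

Claude

*Autonomous unpublished manuscript*

Armbruster and Delage (2015) describe the payoffs that a risk-averse decision maker is sure to accept, given the answers to $K$ lottery comparisons, by a linear program whose size is the number of scenarios, $M$, times the number of outcomes in the questions. We show that in the worst case no exact formulation in a standard conic format is much smaller. For $K\ge2$ questions about fair coin flips and any $M\ge 3K$, we construct scenario probabilities, very unequal but of polynomial bit length, for which every exact second-order cone formulation has $\Omega(MK/\log K)$ cones, whatever their dimensions. If semidefinite blocks of any size and three-dimensional exponential and power cones are also admitted, the same bound holds for the total dimension of the cones. For certain probabilities of exponential bit length, every exact linear formulation has at least $MK/12$ inequalities, which is tight up to a constant factor. The method extends to second-order stochastic dominance, and it shows that the worst-case extension complexity of the $n$-job completion time polytope is $\Theta(n^2)$.

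*Keywords:* certainty equivalent; preference robust optimization; stochastic dominance; extended formulations; conic optimization

## 1. Introduction

This paper asks whether optimizing with a partly known utility function requires a model that pairs every scenario with every outcome about which the decision maker was questioned. Armbruster and Delage (2015) consider the set $\mathcal U$ of risk-averse utilities that agree with $K$ lottery comparisons and propose to maximize the robust certainty equivalent,

$$\max_{x\in\mathcal X}\ \inf_{u\in\mathcal U}\ \mathbb C_u[h(x,\xi)].$$

Here $h(x,\xi)$ is the payoff of decision $x$ in scenario $\xi$, and $\mathbb C_u[X]:=\sup\{s: u(s)\le \mathbb E[u(X)]\}$. With $M$ scenarios and $N$ outcomes in the questions, their reformulation has about $MN$ nonnegative variables. The same product appears in the formulations of stochastic dominance constraints by Dentcheva and Ruszczyński (2003) and Luedtke (2008).

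There are two reasons to hope for something smaller. First, auxiliary variables can save a great deal. Goemans (2015) uses sorting networks to describe the permutahedron with $O(M\log M)$ inequalities and proves this optimal. His result covers second-order dominance when both the scenarios and the $M$ benchmark outcomes are equally likely. Second, solvers accept nonlinear convex constraints, and one such constraint might do the work of many linear ones.

The lower bounds we know of leave both hopes open. For the closely related completion time polytope of $n$ jobs, the bounds recorded by Brugger (2021) are $\Omega(n\log n)$ and $O(n^2)$. He observes that no combinatorial argument can improve the lower one, and he proves that hyperplane separation applied to the canonical slack matrix cannot either. Fawzi (2019), Averkov (2019), and Saunderson (2020) limit what products of small cones can express, but their obstructions concern sets with strong neighborliness properties.

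We make three contributions.

1. We prove one lower bound that applies to products of arbitrary convex cones (Theorem 1). For a fixed questionnaire with $N=2K+1$, any $M\ge3K$, and suitable probabilities, it shows that the standard cones can save at most a factor of order $\log K$ over the program of Armbruster and Delage.

2. For linear formulations we remove the logarithm, at the price of probabilities with exponentially many bits (Theorem 2). The same argument closes the gap for the completion time polytope (Corollary 2).

3. We measure the role of precision. For the same questionnaire, $M=3K$, and $b$-bit probabilities, the worst-case size of a linear or second-order cone formulation is $K\min\{b,K\}$ up to polylogarithmic factors (Theorem 3). Long probabilities are therefore unavoidable in the first two results.

The proofs start from the factorization theorems of Yannakakis (1991) and Gouveia et al. (2013a). Two further ingredients have precedents. Triangular submatrices bound semidefinite rank (Gouveia et al. 2013b), and widely separated magnitudes underlie the tropical bounds of Shitov (2015). Our argument finds nearly triangular submatrices in two directions, across outcomes and across scenarios, and combines them along a random path in a binary tree.

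Section 2 defines the formulations, and §3 contains the instances and the main theorems. Section 4 treats stochastic dominance and scheduling, and §5 concludes. Logarithms are in base 2.

## 2. Formulations

Given finitely supported lotteries $W_k,Y_k$ for $k=0,\dots,K$, let $\mathcal U$ be the set of nondecreasing concave $u:\mathbb R\to\mathbb R$ with

$$\mathbb E[u(W_0)]-\mathbb E[u(Y_0)]=1,\qquad \mathbb E[u(W_k)]\ge\mathbb E[u(Y_k)]\quad (k=1,\dots,K).$$

We assume that $\mathcal U\neq\varnothing$. For scenario probabilities $p_1,\dots,p_M>0$ and a finitely supported benchmark $Z$, the *acceptance set* is

$$\mathcal A:=\Big\{v\in\mathbb R^M:\ \sum_i p_iu(v_i)\ge \mathbb E[u(Z)]\ \ \forall u\in\mathcal U\Big\}.\tag{1}$$

When $Z=0$, it consists of the payoff vectors whose robust certainty equivalent is nonnegative. It is then a slice of the hypograph of the robust certainty equivalent, and also of the hypograph of worst-case expected utility measured from $u(0)$. Lower bounds for $\mathcal A$ thus apply to all three models of Armbruster and Delage.

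Let $y_1<\dots<y_N$ be the outcomes of $Z$ and of the lotteries. By Theorem 1 of Armbruster and Delage (2015) and its dual, $v\in\mathcal A$ if and only if there are $\mu\ge0$ and $q\in\mathcal Q$ with

$$\sum_j\mu_{ij}=p_i,\qquad \sum_j y_j\mu_{ij}\le p_iv_i,\qquad \sum_i\mu_{ij}=q_j\qquad\forall i,j.\tag{2}$$

Here $\mathcal Q:=\{q\in\mathbb R^N:\sum_jq_ju(y_j)\ge\mathbb E[u(Z)]\ \forall u\in\mathcal U\}$, which Farkas's lemma describes with $O(N+K)$ inequalities. Counting sign constraints, (2) has $MN+O(M+N+K)$ inequalities.

A *conic formulation* of a set $P$ is an exact representation

$$P=\{v:\ \exists\eta\ \text{ such that } (v,\eta)\in E\ \text{ and }\ F_r(v,\eta)\in C_r\ \text{ for } r=1,\dots,R\},\tag{3}$$

where $E$ is an affine subspace, the $F_r$ are affine maps, and the $C_r\ne\{0\}$ are closed convex cones. Auxiliary variables and equations are free, and coefficients may be arbitrary real numbers. We assign each cone an *order*:

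- a second-order cone of any dimension at least 2 has order 2;
- the cone of $d\times d$ positive semidefinite matrices has order $d$;
- any other cone has order equal to its dimension.

Thus a linear inequality has order 1, and the three-dimensional exponential and power cones have order 3. A formulation is *linear* if every $C_r$ is $\mathbb R_+$.

A matrix has *order at most $d$* if its entries are $\langle a_s,f_t\rangle$, where the $a_s$ lie in one cone of order at most $d$ and the $f_t$ lie in its dual. Such a matrix is nonnegative. The property is preserved by taking submatrices and by scaling rows and columns by positive numbers. We use the following form of the factorization theorem, proved in Appendix A.

**Lemma 1.** *Suppose that $P$ has a conic formulation with orders $d_1,\dots,d_R$. Take finitely many points of $P$ and finitely many affine functions whose minimum over $P$ is zero. The matrix of values of the functions at the points equals $A_1+\dots+A_R$, where $A_r$ has order at most $d_r$.*

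**Remark 1.** Our bounds concern the size of exact formulations. They do not bound the running time of algorithms, such as cutting-plane methods, that never write a formulation down.

## 3. Worst-Case Instances

Fix $K\ge2$ and write $g_k:=k(k+1)$. In the *coin questionnaire*, the decision maker agrees, for each $k=1,\dots,K$, to a fair coin flip between losing $k$ and winning $g_k$. That flip is $W_k$, and $Y_k=0$. We take $W_0=0$, $Y_0=-1$, and $Z=0$, so that $N=2K+1$. Without the $K$ answers, the acceptance set would simply be $\mathbb R^M_+$.

All our lower bounds come from one matrix. Take integers $m,L\ge1$, a number $\tau\ge2$, and positive weights $w_1,\dots,w_{m+1}$ with $w_i\ge\tau w_{i+1}$. For a row $\rho\in\{0,\dots,L\}^m$ and a column $(S,j)\in\{0,1\}^m\times\{1,\dots,L\}$, let

$$\Phi(\rho;S,j):=\sum_{i=1}^m w_i\big[(1-S_i)(j-\rho_i)_++S_i(\rho_i-j)_+\big].\tag{4}$$

Call a matrix $A$ *admissible* if $\Phi\le A\le\Phi+w_{m+1}$ entrywise. The tolerance is needed only in §4.2. Summing a geometric series shows that, for admissible $A$ and $1\le e\le m+1$,

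$$A(\rho;S,j)\le 2Lw_e\quad\text{whenever the first $e-1$ summands of (4) vanish.}\tag{5}$$

To find this matrix in the acceptance set, let $L=K$, $m\le M-2K$, and $H\ge w_1+\dots+w_m$. Give $m$ *light* scenarios the probabilities $w_1/D,\dots,w_m/D$. Give each of the remaining *heavy* scenarios the probability $\pi:=H/D$, where $D$ is the normalizing constant.

**Proposition 1.** *For the coin questionnaire and these probabilities, there are points $v(\rho)\in\mathcal A$ and affine functions $\ell_{S,j}$ with minimum zero over $\mathcal A$ such that $\ell_{S,j}(v(\rho))=\Phi(\rho;S,j)$.*

**Proof.** *The points.* In $v(\rho)$, light scenario $i$ pays $\rho_i-K$. Let $\omega_k\in[0,\pi]$ be the total probability of the light scenarios that pay at most $-k$. For each $k=1,\dots,K$, one heavy scenario pays $1-k$. Another, the $k$th *gain scenario*, pays

$$g_{k-1}+(g_k-g_{k-1})\,\omega_k/\pi.$$

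All other scenarios pay 0.

Replace the payoff of each gain scenario by the lottery on $\{g_{k-1},g_k\}$ with the same mean, and call the resulting random payoff $X$. It is supported on $\{-K,\dots,0,g_1,\dots,g_K\}$, and

$$\mathbb P[X\ge g_k]=(K-k)\pi+\omega_k=\mathbb P[X\le -k]\qquad(k=1,\dots,K).$$

Hence $X$ is a mixture of $0,W_1,\dots,W_K$. For $u\in\mathcal U$, concavity gives $\sum_ip_iu(v_i(\rho))\ge\mathbb E[u(X)]\ge u(0)$. So $v(\rho)\in\mathcal A$.

*The utilities.* For $j=1,\dots,K$, set

$$u_j(y):=y-(j-K-y)_+/K\qquad(y\le0).$$

For $y\ge0$, interpolate linearly between the values $u_j(g_k):=-u_j(-k)$, $k=0,\dots,K$, and keep $u_j$ constant beyond $g_K$.

The slope $s_k$ on $[-k,1-k]$ is $1$ or $1+1/K$, and the slope on $[g_{k-1},g_k]$ is $s_k/(2k)\le1$. Since $s_{k+1}/s_k\le1+1/K\le(k+1)/k$ for $k<K$, the function $u_j$ is concave and nondecreasing. It is indifferent in every question, so $u_j/s_1\in\mathcal U$. It is also affine on each $[g_{k-1},g_k]$, so

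$$\sum_ip_iu_j(v_i(\rho))=\mathbb E[u_j(X)]=0.$$

*The inequalities.* Given $(S,j)$, choose an affine function $\lambda_i\ge u_j$ for each scenario, independently of $\rho$.

- For the $k$th gain scenario, extend the piece of $u_j$ on $[g_{k-1},g_k]$.
- For any other heavy scenario, take a supporting line at its fixed payoff.
- For light scenario $i$, take $\lambda_i(y)=y-S_i(j-K-y)/K$.

Then $\ell_{S,j}(v):=KD\sum_ip_i\lambda_i(v_i)$ is nonnegative on $\mathcal A$. At $v(\rho)$, the excess $\lambda_i-u_j$ vanishes in the heavy scenarios. In light scenario $i$ it equals $(j-\rho_i)_+/K$ if $S_i=0$ and $(\rho_i-j)_+/K$ if $S_i=1$. Thus $\ell_{S,j}(v(\rho))=\Phi(\rho;S,j)$, which is zero at $\rho=(j,\dots,j)$. □

### 3.1. Allowing Conic Constraints

**Theorem 1.** *For the coin questionnaire and any $M\ge3K$, there are probabilities proportional to integers of $O(M^2\log M)$ bits such that the orders $d_1,\dots,d_R$ of every conic formulation of $\mathcal A$ satisfy*

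$$\sum_{r=1}^R d_r(d_r+\log K)\ \ge\ \frac{K(M-2K)}4\ \ge\ \frac{MK}{12}.\tag{6}$$

A formulation whose cones have order at most 3 therefore needs at least $MK/(36(3+\log K))$ of them. This includes formulations with arbitrarily dense convex quadratic constraints.

For these cones, and for semidefinite cones of every size, $d(d+\log K)$ is at most $3+\log K$ times the dimension of the cone. Any mixture of them must thus have total dimension at least $MK/(12(3+\log K))$.

The proof uses only one property of the cones, which is established in Appendix B.

**Lemma 2.** *Let $d\ge1$, $n=d+1$, and $B\ge n$. No $n\times n$ matrix $T$ of order at most $d$ satisfies*

$$T_{ss}\ge1\ \ \forall s,\qquad T_{st}\le B\ \ \forall s,t,\qquad T_{st}\le B^{-5n}\ \ \forall s<t.$$

Intuitively, a cone of order $d$ can be useful for only $d$ outcomes $j$ once $S$ is fixed. For a random $S$, it can be useful for only $O(d+\log L)$ scenarios at each of those outcomes.

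**Proposition 2.** *Let $B\ge2mL^2$ and $\tau\ge B^{5\bar d+6}$. Suppose that an admissible matrix equals $A_1+\dots+A_R$, where $A_r$ has order at most $d_r$ and $1\le d_r\le\bar d$. Then*

$$\sum_r d_r(d_r+\log L)\ge mL/4.$$

**Proof.** We may assume $R\le mL$, so that $2LR\le B$. For a word $\sigma\in\{0,1\}^{i-1}$ with $1\le i\le m$, and for $j\in\{1,\dots,L\}$, define the row $\rho(\sigma,j)$ by

$$\rho_l=L(1-\sigma_l)\ \ (l<i),\qquad \rho_i=j-1,\qquad \rho_l=j\ \ (l>i).$$

In this row and a column $(S,j')$, the summands of (4) behave as follows.

- (a) A summand $l<i$ vanishes if $S_l=\sigma_l$.
- (b) The first $i$ summands vanish if $S$ begins with $\sigma0$ and $j'<j$.
- (c) All summands vanish if $S$ begins with $\sigma1$ and $j'=j$.

A *test* is a triple $(S,i,j)$ with $S_i=0$. Its row is $\rho(S_{<i},j)$, where $S_{<i}$ consists of the first $i-1$ bits of $S$, and its column is $(S,j)$. The $i$th summand at this entry equals $w_i$. Hence some $A_r$ is at least $w_i/R$ there, and we say that such an $A_r$ *serves* the test. Fix $r$, and write $d=d_r$ and $n=d+1$.

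*Step 1. For each $S$, the tests $(S,i,j)$ served by $A_r$ involve at most $d$ values of $j$.*

Otherwise take served tests $(S,i_s,j_s)$ with $j_1>\dots>j_n$, and set

$$T_{st}:=\frac R{w_{i_s}}\,A_r\big(\rho(S_{<i_s},j_s);\,S,j_t\big).$$

The diagonal entries are at least 1. By (a) and (5), all entries are at most $B$. By (b) and (5), the entries with $s<t$ are at most $B/\tau\le B^{-5n}$. Since $n\le L\le B$, this contradicts Lemma 2.

Now call a word $\sigma$ *$j$-marked* if $A_r$ serves some test $(S,i,j)$ with $S_{<i}=\sigma$.

*Step 2. For each $j$, no word has more than $d$ prefixes of the form $\sigma1$ with $\sigma$ $j$-marked.*

Otherwise take $n$ such prefixes $\sigma^11,\dots,\sigma^n1$, of lengths $i_1<\dots<i_n$. For each $t$, choose a served test $(S^t,i_t,j)$ such that $S^t$ begins with $\sigma^t0$. Set

$$T_{st}:=\frac R{w_{i_t}}\,A_r\big(\rho(\sigma^s,j);\,S^t,j\big).$$

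The diagonal entries are at least 1. If $s\ge t$, then $S^t$ agrees with $\sigma^s$ in its first $i_t-1$ bits, so $T_{st}\le B$ by (a) and (5). If $s<t$, then $S^t$ begins with $\sigma^s1$, so $T_{st}\le B/\tau$ by (c) and (5). Since $n\le m\le B$, this again contradicts Lemma 2.

*Step 3. Averaging.*

Draw $S$ uniformly from $\{0,1\}^m$. For $c\in\{0,1\}$, let $N_j^c$ count the $j$-marked prefixes of $S$ that are followed by the bit $c$. Whether a prefix is marked does not depend on the later bits. Revealing the bits one at a time therefore gives

$$\mathbb E\big[(3/2)^{N_j^0}(1/2)^{N_j^1}\big]=1.$$

Step 2 says that $N_j^1\le d$, so $\mathbb E[(3/2)^{N_j^0}]\le2^d$. By Jensen's inequality,

$$(3/2)^{\mathbb E[\max_jN_j^0]}\le\sum_j\mathbb E\big[(3/2)^{N_j^0}\big]\le L2^d.$$

Because $\log(3/2)>1/2$, we obtain $\mathbb E[\max_jN_j^0]\le2(d+\log L)$.

For given $S$ and $j$, the matrix $A_r$ serves at most $N_j^0$ tests. By Step 1, it serves at most $d\max_jN_j^0$ tests with word $S$, and hence at most $2d(d+\log L)$ on average. A random $S$ has $mL/2$ tests on average, and each is served. Summing over $r$ proves the claim. □

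**Proof of Theorem 1.** Take $L=K$, $m=M-2K$, $B=M^3\ge 2mL^2$, $\bar d=M$, and $\tau=B^{5M+6}$. Use the weights $w_i=\tau^{m-i}$ and $H=2\tau^{m-1}$. Then $w_1,\dots,w_m,H$ are integers of $O(M^2\log M)$ bits. If some cone has order greater than $M$, inequality (6) is immediate. Otherwise it follows from Proposition 1, Lemma 1, and Proposition 2. □

**Remark 2.** The quadratic dependence on the order cannot be improved. Cut the array $\mu$ in (2) into blocks of size at most $t\times t$. A block enters (2) only through at most $3t$ partial sums, and these range over a polyhedral cone. This gives a formulation with $\lceil M/t\rceil\lceil N/t\rceil$ cones of dimension at most $3t$ and $O(M)$ further linear inequalities. For every integer $t$ between $\log K$ and $K$, it attains (6) up to a constant factor.

**Remark 3.** The bound also holds for a long-only portfolio problem. Take $M+1$ assets whose payoff vectors are the vertices of a simplex containing all the $v(\rho)$. The acceptable portfolios correspond affinely to the intersection of $\mathcal A$ with this simplex, and Proposition 1 remains true for that intersection.

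### 3.2. Allowing Only Linear Constraints

For linear inequalities, a separate argument eliminates the logarithm.

**Theorem 2.** *For the coin questionnaire and any $M\ge3K$, there are rational probabilities, of bit length $2^{O(M)}$, such that every linear formulation of $\mathcal A$ has at least $K(M-2K)/4\ge MK/12$ inequalities.*

Formulation (2) has $2MK+O(M)$ inequalities here, so it is optimal up to an absolute constant. The theorem rests on the next proposition, which is proved in Appendix C.

**Proposition 3.** *Let $B\ge2mL^2$ and $\tau>B^2$, and suppose that $w_{i-1}w_m\ge w_i^2$ for $2\le i\le m$. If an admissible matrix is a sum of $R$ nonnegative matrices of rank at most one, then $R\ge mL/4$.*

**Proof of Theorem 2.** Keep $L$, $m$, $B$, and $\tau$ from the proof of Theorem 1. Take

$$w_i=\tau^{2^{m-i}-1}\ \ (i\le m),\qquad w_{m+1}=1/\tau,\qquad H=2w_1.$$

Then $w_i\ge\tau w_{i+1}$, $w_m=1$, and $w_{i-1}=\tau w_i^2$ for $2\le i\le m$. Apply Proposition 1, Lemma 1, and Proposition 3. □

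### 3.3. Limiting the Precision of the Probabilities

The probabilities above span many orders of magnitude. We now ask what remains true when they are given to only $b$ bits.

**Theorem 3.** *Let $b\ge2$.*

*(i) For the coin questionnaire and any $M\ge3K$, there are probabilities proportional to positive integers below $2^b$ such that every formulation of $\mathcal A$ with cones of order at most 3 has at least*

$$\frac{K}{12(3+\log K)}\,\min\Big\{M-2K,\ \frac{b-1}{63\log M}\Big\}$$

*cones.*

*(ii) For any questionnaire with $\mathcal U\ne\varnothing$ and any benchmark, suppose that the probabilities are proportional to positive integers below $2^b$, and that the gaps $y_{j+1}-y_j$ are proportional to positive integers below $2^{b'}$. Then $\mathcal A$ has a linear formulation with $O(K+bb'(M+N)\log(M+N))$ inequalities.*

Part (ii) adapts the construction of Goemans (2015) and serves to show that part (i) is nearly tight. Both parts are proved in Appendix D.

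For the coin questionnaire, $b'=O(\log K)$. When $M=3K$, Theorem 3 and formulation (2) show that the worst-case number of cones of order at most 3 is $K\min\{b,K\}$, within a factor $O(\log^2K)$ in either direction.

## 4. Extensions

Propositions 2 and 3 apply to any set in which an admissible matrix can be found. We give two further examples. In both we use the weights from the proof of Theorem 2, which meet the hypotheses of both propositions. The choice $B=M^3$ remains valid whenever $m+L\le M$, and a cone of order above $M$ again makes the bound immediate. For the conic bounds alone, the weights of polynomial bit length from Theorem 1 suffice.

### 4.1. Second-Order Stochastic Dominance

**Corollary 1.** *For $1\le L<M$, there are rational probabilities on $M$ scenarios and a benchmark $Z$ supported on $\{0,\dots,L\}$ with the following property. Every linear formulation of the set of payoff vectors that dominate $Z$ in second order has at least $L(M-L)/4$ inequalities, and every conic formulation satisfies $\sum_rd_r(d_r+\log L)\ge L(M-L)/4$.*

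**Proof.** Use $m=M-L$ light scenarios and $L$ heavy ones, with probabilities as in §3. Let $Z$ take each of the values $1,\dots,L$ with probability $\pi$, and let it be 0 otherwise.

In $v(\rho)$, light scenario $i$ pays $\rho_i$. Heavy scenario $k$ pays $k-\omega_k/\pi$, where $\omega_k$ is now the probability of the light scenarios that pay at least $k$. Split this payoff between $k-1$ and $k$, preserving its mean. The resulting lottery is at least $k$ with probability $(L-k+1)\pi$, so it has the law of $Z$.

Hence $v(\rho)$ dominates $Z$, with equality of expected utilities for each $u_j(y):=-(j-y)_+$. Majorize $u_j$ by its affine piece on $[k-1,k]$ in heavy scenario $k$, and by $S_i(y-j)$ in light scenario $i$. Calling these majorants $\lambda_i$, the function

$$D\Big(\sum_ip_i\lambda_i(v_i)-\mathbb E[u_j(Z)]\Big)$$

is nonnegative on the dominating vectors and equals $\Phi(\rho;S,j)$ at $v(\rho)$. Its minimum is therefore zero. Apply Lemma 1 and Propositions 2 and 3. □

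### 4.2. Completion Time Polytopes

For $n$ jobs with processing times $t_a>0$, the completion time polytope is the convex hull of the vectors $c$ of completion times over all single-machine schedules without idle time. It is an affine image of a cube of dimension $n(n-1)/2$, an observation due to Wolsey (see Kaibel and Pashkovich 2013). So $n(n-1)$ inequalities always suffice.

**Corollary 2.** *For every $n\ge2$, there are integer processing times for which every linear formulation of the completion time polytope has at least $(n^2-1)/16$ inequalities, and every conic formulation satisfies $\sum_rd_r(d_r+\log n)\ge(n^2-1)/16$.*

**Proof.** Put $M=n$. Take $m=\lfloor n/2\rfloor$ short jobs of lengths $w_1,\dots,w_m$, and $L=\lceil n/2\rceil$ long jobs of length $H=(w_1+\dots+w_m)^2/w_{m+1}$.

For a set $J$ of jobs, consider the affine function of Queyranne (1993),

$$\sum_{a\in J}t_ac_a-\frac12\Big(\sum_{a\in J}t_a\Big)^2-\frac12\sum_{a\in J}t_a^2.$$

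At a schedule, it equals the sum of $t_at_{a'}$ over the pairs in which $a'\notin J$ precedes $a\in J$. Its minimum over the polytope is therefore zero.

For row $\rho$, schedule the long jobs in a fixed order and put short job $i$ after exactly $\rho_i$ of them, breaking ties arbitrarily. For column $(S,j)$, let $J$ contain the first $j$ long jobs and the short jobs with $S_i=1$.

Pairs of one short and one long job contribute $H\Phi(\rho;S,j)$. Pairs of long jobs contribute nothing, and pairs of short jobs contribute at most $Hw_{m+1}$. Dividing by $H$ gives an admissible matrix. Since $mL\ge(n^2-1)/4$, Lemma 1 and Propositions 2 and 3 finish the proof. □

## 5. Conclusion

When $M\ge3K$ and the probabilities are unrestricted, the product of scenarios and questions in the program of Armbruster and Delage cannot be avoided, even for questions about fair coins. Linear reformulations can save only a constant factor, and the standard nonlinear cones can save at most a logarithmic one.

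Three questions remain open: (1) whether second-order cones can actually save that logarithm, (2) whether the tight linear bound holds for probabilities of polynomial bit length, and (3) what the worst-case size is when there are many more questions than scenarios.

## Appendix A. Proof of Lemma 1

Let $Q$ be the set of feasible pairs $(v,\eta)$ in (3), and choose $z^0$ in its relative interior. Let $C_r'$ be the face of $C_r$ that has $F_r(z^0)$ in its relative interior. Then $F_r(Q)\subseteq C_r'$ (Rockafellar 1970, Theorems 18.1 and 18.2).

Replace $C_r$ by $C_r'$, regarded as a cone in its linear span, and add the equations $F_r\in\operatorname{span}C_r'$ to $E$. This leaves $Q$ unchanged and makes $z^0$ strictly feasible. No order increases: proper faces of a second-order cone are rays or the origin, faces of a semidefinite cone are isometric to semidefinite cones of no larger size, and passing to a face cannot increase dimension.

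Let $\ell$ be affine with minimum zero over $P$. A strictly feasible conic program with finite value has an attained dual optimum and no duality gap (Ben-Tal and Nemirovski 2001). Hence there are $f_r$ in the dual of $C_r'$ with

$$\ell(v)=\sum_r\langle F_r(v,\eta),f_r\rangle\qquad\forall (v,\eta)\in Q.$$

Fix one feasible $\eta$ for each given point and one family $(f_r)$ for each given function. The $r$th summand defines $A_r$. □

## Appendix B. Proof of Lemma 2

Suppose that $T_{st}=\langle a_s,f_t\rangle$ satisfies the three conditions. We first construct a real matrix $U$ of rank at most $d$ and an exponent $\theta\in\{1,2\}$ such that

$$|U_{st}|^\theta\le T_{st}\quad\forall s,t,\qquad |U_{ss}|^\theta\ge n^{-2}\quad\forall s.$$

*A cone of dimension at most $d$.* Take $U=T$ and $\theta=1$.

*A semidefinite cone of size at most $d$.* Write each $a_s$ and each $f_s$ as a sum of at most $d$ matrices of the form $xx^\top$. Then $T_{ss}$ is a sum of at most $d^2$ squared inner products. Let $\langle x_s,z_s\rangle^2$ be the largest, where $x_s$ comes from $a_s$ and $z_s$ from $f_s$. Take $U_{st}=\langle x_s,z_t\rangle$ and $\theta=2$.

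*A second-order cone, with $d\ge2$.* Since $T_{ss}>0$, we can write $a_s=\alpha_s(1,x_s)$ and $f_t=\beta_t(1,-z_t)$, with $\alpha_s,\beta_t>0$ and $\|x_s\|,\|z_t\|\le1$. Append one coordinate used only by the $x_s$ and another used only by the $z_t$, so that all become unit vectors. The products $\langle x_s,z_t\rangle$ do not change, and

$$T_{st}=\tfrac12\alpha_s\beta_t\|x_s-z_t\|^2.$$

Let $e_s$ be the unit vector in the direction of $x_s-z_s$. As in Bang (1951), choose signs $\varepsilon_s$ that maximize the norm of $G=\sum_s\varepsilon_se_s$. Flipping one sign cannot increase the norm, so $\varepsilon_s\langle G,e_s\rangle\ge1$. Also $\|G\|\le n$. Take $\theta=2$ and

$$U_{st}=\sqrt{\alpha_s\beta_t/2}\ \langle G/n,\ x_s-z_t\rangle,$$

which has rank at most 2.

In every case $\det U=0$. Some permutation $\kappa$ other than the identity therefore satisfies $\prod_s|U_{s\kappa(s)}|\ge n^{-n}\prod_s|U_{ss}|$. Raising this to the power $\theta$ gives

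$$\prod_sT_{s\kappa(s)}\ge n^{-4n}\ge B^{-4n}.$$

But $s<\kappa(s)$ for some $s$, so the product is at most $B^{-5n}B^{n-1}<B^{-4n}$. This is a contradiction. □

## Appendix C. Proof of Proposition 3

We may assume $R\le mL$. Tests are again the $mL2^{m-1}$ triples $(S,i,j)$ with $S_i=0$, but we assign them different rows:

$$\rho_i=j-1,\qquad \rho_l=L(1-S_l)\quad(l\ne i).$$

In this row and a column $(S',j')$, a summand $l\neq i$ of (4) vanishes if $S'_l=S_l$. Summand $i$ vanishes if $S_i'=0$ and $j'\le j-1$, and also if $S_i'=1$ and $j'\ge j-1$.

In the column $(S,j)$, summand $i$ equals $w_i$. So some rank-one term is at least $w_i/R$ there, and we say that it serves the test. It suffices to show that a term serves at most $2^{m+1}$ tests.

Fix a term $a(\rho)f(S,j)$ with $a,f\ge0$. If it serves $(S,i,j)$, then $f(S,j)>0$, and (5) gives

$$f(S',j')\le B\,\frac{w_e}{w_i}\,f(S,j)\tag{7}$$

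whenever the first $e-1$ summands vanish in the row of that test and the column $(S',j')$.

*Served tests with the same $S$ have the same $j$.* Suppose that $(S,i,j)$ and $(S,i',j')$ are served, with $j'<j$. Applying (7) to the first test with $e=m+1$ gives $f(S,j')\le(B/\tau)f(S,j)$. Applying it to the second with $e=i'$ gives $f(S,j)\le Bf(S,j')$. Together these contradict $\tau>B^2$.

Call a served test $(S,i,j)$ *secondary* if some $(S,l,j)$ with $l<i$ is also served. At most $2^m$ served tests are not secondary. Map each secondary test to the word obtained from $S$ by changing its $i$th bit to 1.

*This map is injective.* Suppose that two distinct secondary tests $(S,i,j)$ and $(S',i',j')$ have the same image. If $i=i'$, then $S=S'$ and hence $j=j'$. So we may assume $i<i'$. The words $S$ and $S'$ then differ exactly in positions $i$ and $i'$, and $S'_i=1$. Choose served tests $(S,l,j)$ and $(S',l',j')$ with $l<i$ and $l'<i'$.

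We claim that

$$f(S',j')\le B\,\frac{w_{i'}}{w_i}\,f(S,j).\tag{8}$$

If $j'\ge j-1$, this is (7) for the test $(S,i,j)$ with $e=i'$. If $j'<j-1$, apply (7) to the test $(S,l,j)$ with $e=i$, and use

$$\frac{w_i}{w_l}\le\frac{w_i}{w_{i-1}}\le\frac{w_m}{w_i}\le\frac{w_{i'}}{w_i}.$$

In the other direction, (7) for the test $(S',l',j')$ with $e=\min\{i,l'\}$ gives

$$f(S,j)\le B\,\frac{\max\{w_i,w_{l'}\}}{w_{l'}}\,f(S',j').\tag{9}$$

Multiplying (8) and (9) yields

$$1\le B^2\max\Big\{\frac{w_{i'}}{w_{l'}},\frac{w_{i'}}{w_i}\Big\}\le\frac{B^2}\tau<1,$$

a contradiction.

There are thus at most $2^m$ secondary tests, and the term serves at most $2^{m+1}$ tests in all. Hence $R\ge mL2^{m-1}/2^{m+1}=mL/4$. □

## Appendix D. Proof of Theorem 3

**Part (i).** Take $L=K$, $B=M^3$, $\bar d=3$, $\tau=B^{21}=M^{63}$, and

$$m=\min\big\{M-2K,\ \lceil(b-1)/(63\log M)\rceil\big\}.$$

With $w_i=\tau^{m-i}$ and $H=2\tau^{m-1}$, the integers $w_1,\dots,w_m,H$ are below $2^b$. Proposition 1, Lemma 1, and Proposition 2 give $3R(3+\log K)\ge mK/4$.

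**Part (ii).** Write $\Delta_j=y_{j+1}-y_j$. We first show that $v\in\mathcal A$ if and only if some $z\in[0,1]^{M\times(N-1)}$ satisfies

$$y_1+\sum_j\Delta_jz_{ij}\le v_i\quad\forall i,\qquad (t_{j-1}-t_j)_{j=1}^N\in\mathcal Q,\tag{10}$$

where $t_0=1$, $t_N=0$, and $t_j=\sum_ip_iz_{ij}$ otherwise.

Given a solution of (2), take $z_{ij}=\sum_{l>j}\mu_{il}/p_i$. Conversely, (10) implies for each $u\in\mathcal U$ that

$$u(v_i)\ge u(y_1)+\sum_jz_{ij}\big(u(y_{j+1})-u(y_j)\big).$$

Indeed, for fixed $\sum_j\Delta_jz_{ij}$, the right side is largest when the intervals are filled from the left. It is then a value of the linear interpolant of $u$ at a point no greater than $v_i$. Averaging over $i$ and using the definition of $\mathcal Q$ gives $v\in\mathcal A$.

System (10) uses $z$ only through the row and column sums of the matrix $(p_i\Delta_jz_{ij})$. For a nonnegative matrix $V$, let $\Gamma(V)$ be the set of row and column sums of the matrices $X$ with $0\le X\le V$. We need a formulation of $\Gamma(p\Delta^\top)$.

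We have $\Gamma(V+V')=\Gamma(V)+\Gamma(V')$ and $\Gamma(\lambda V)=\lambda\Gamma(V)$ for $\lambda\ge0$. Binary expansion writes $p\Delta^\top$ as a positive combination of at most $bb'$ all-ones blocks. It therefore suffices to describe $\Gamma$ for an $n_1\times n_2$ all-ones block with $O(n\log n)$ inequalities, where $n=n_1+n_2$.

Let $r$ hold the row sums, and let $r'$ hold $n_1$ minus each column sum. Each cell divides one unit between its row and its column. By the supply–demand theorem of Gale (1957), the attainable pairs are exactly those with

$$\sum_{i\in I}r_i+\sum_{j\in J}r'_j\ge|I||J|\quad\forall I,J,\qquad\text{with equality for the full index sets.}\tag{11}$$

The convex hull $\Pi$ of the permutations of $(0,\dots,n-1)$ consists of the vectors in which any $s$ coordinates sum to at least $\binom s2$, with equality for $s=n$ (Rado 1952). Moreover, $\binom{s+s'}2-\binom s2-\binom{s'}2=ss'$. For nondecreasing $r$ and $r'$, condition (11) is therefore equivalent to

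$$\big(r+(0,\dots,n_1-1),\ \ r'+(0,\dots,n_2-1)\big)\in\Pi.\tag{12}$$

Following Goemans (2015), take a sorting network with $O(n\log n)$ comparators (Ajtai et al. 1983). Relax each comparator to the requirements that it preserve the sum and that its first output be at most both inputs. The resulting linear relation contains every pair $(x,\text{sorted }x)$. In each of its pairs $(x,\hat x)$, the input $x$ is a convex combination of permutations of $\hat x$, because this holds at each comparator. In particular, fixing $\hat x=(0,\dots,n-1)$ describes $\Pi$.

Pass $r$ and $r'$ through two such networks. Require the outputs to be nondecreasing and to satisfy (12), using a third network for $\Pi$. The set (11) is convex and invariant under separate permutations of $r$ and $r'$, so this describes it exactly. Summing over the blocks and adding the inequalities for $\mathcal Q$ proves part (ii). □
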